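\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand\Regret{\mathrm{Regret}}
\newcommand\BRegret{\mathrm{BayesRegret}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Ot{\widetilde{\mathcal{O}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Oracle-Best Guarantee\\ for Bayesian Online Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to combine $M$ bandit learners is to draw an environment from the posterior and follow the learner whose past actions have the least regret in it. Why does this work, when the draw need not be optimistic and the learners change over time? Afshar, Zhang and Pacchiano gave a Bayesian regret bound of $\Ot(d^\star M\sqrt{T}+\sqrt{MT})$ for this rule, with $T$ the horizon and $d^\star$ the best learner's regret coefficient. We give a one-page proof under the same assumptions, with explicit constants. It rests on one observation: the sampled optimal value is close to every running average of the selected learner's past rewards. Using this three times and summing gives the bound. The proof also avoids a lemma of the original analysis that fails as stated.
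\end{abstract}

\section{Introduction}

In online model selection, a meta learner divides its rounds among several bandit algorithms, called \emph{base learners}, and aims to do almost as well as the one best suited to the environment \citep{agarwal2017}. Regret balancing \citep{abbasi2020} does so by always running the base learner with the smallest estimated regret. \citet{afshar2026} introduced a Bayesian version, B-MS, which computes these estimates from a posterior sample. Their main result, Theorem~5.5, bounds its Bayesian regret by $\Ot(d^\star M\sqrt T+\sqrt{MT})$.

Theirs is the only earlier analysis of B-MS that we know of, and it passes through eight auxiliary results (their A.1--A.8). It adds and subtracts an optimistic index, which leaves a drift term comparing each learner's running averages with its rewards. It then moves between the true and the sampled environment three times: for the law of the selected learner, for the drift term, and for the estimated regret. The optimism of the index is derived from an inequality that the assumptions do not imply (Section~\ref{subsec:understanding}).

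This note makes the following contributions.
\begin{itemize}
\item \textbf{One Observation about Posterior Samples.} The sampled optimal value is close to the average of the selected learner's first $k$ rewards, for all available $k$ at once (Lemma~\ref{lem:prefix}). This statement involves neither the true environment nor the best learner.
\item \textbf{A Short and Complete Proof.} The full guarantee follows from a chain of three instances of that statement (Theorem~\ref{thm:main}). No optimistic index, regret splitting or separate drift bound is needed.
\end{itemize}

Several ingredients come from earlier work. \citet{russo2014} based Bayesian regret analysis on the fact that the sample and the truth have the same law given the history. \citet{osband2013} used this fact, as we do, to replace the true optimal value by the sampled one and to place the sample in a confidence set. Examining the last round in which a learner is selected goes back at least to \citet{abbasi2020}. Using the sample of that round to control earlier averages is due to \citet{afshar2026}, whose Lemma~A.6 and Corollary~A.8 do so in summed form. What we add is the formulation of Lemma~\ref{lem:prefix} and the direct route from it to the theorem. We use none of their lemmas.

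\section{Preliminaries}

\paragraph{Bayesian Stochastic Bandits} An environment $\nu$ assigns a reward distribution $\nu(a)$, with mean $\mu(a)$, to each action $a\in\mathcal A$. It is drawn from a prior $\mathcal P$ before play begins. In round $t\in[T]$ an action $a_t$ is chosen using only past observations and internal randomness. Given $\nu$, the past and $a_t$, the reward $r_t$ has law $\nu(a_t)$. With $\mu^\star=\max_a\mu(a)$,
\[
\BRegret_T=\E\left[\sum_{t=1}^T\bigl(\mu^\star-\mu(a_t)\bigr)\right].
\]
Probabilities and expectations include the draw of $\nu$ unless we condition on it. As usual, maxima over $\mathcal A$ are taken to exist and be measurable.

\paragraph{Posterior Sampling} Let $\mathcal H_t$ be the history before round $t$. Let $\tilde\mu_t$ be the mean function of an environment drawn from the posterior given $\mathcal H_t$, and let $\tilde\mu_t^\star=\max_a\tilde\mu_t(a)$. By the definition of the posterior,
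\begin{equation}\label{eq:swap}
(\mathcal H_t,\tilde\mu_t)\ \text{ and }\ (\mathcal H_t,\mu)\ \text{ have the same law.}
\end{equation}

\section{Problem Setup}

We work in the setting of \citet{afshar2026}. In round $t$ the meta learner picks a base learner $i_t\in[M]$, which chooses $a_t$ and is then shown $r_t$. The history is $\mathcal H_t=(i_l,a_l,r_l)_{l<t}$. Recording the indices $i_l$ does not alter the posterior, because they contribute to the likelihood only factors that are free of $\nu$. Write
\[
\mathcal I_t^i=\{l<t: i_l=i\},\qquad n_t^i=|\mathcal I_t^i|,\qquad
\Regret_t^i=\sum_{l\in\mathcal I_t^i}\bigl(\mu^\star-\mu(a_l)\bigr).
\]

\begin{definition}[Regret Coefficient; \citealp{afshar2026}]\label{def:coefficient}
Fix $\delta\in(0,1)$. Let $d_T^i(\nu,\delta)$ be the least $d$ such that, given $\nu$, the inequalities $\Regret_l^i\le d\sqrt l$ hold for all $l\le T$ with probability at least $1-\delta$. Put $d^\star=\sup_\nu\min_{i\in[M]}d_T^i(\nu,\delta)$, where $\nu$ ranges over the support of $\mathcal P$.
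\end{definition}

Set $B=d^\star\sqrt T$. Taking $l=T$ and averaging over $\nu$ gives the only consequence of the definition that we need:
\begin{equation}\label{eq:budget}
\Prob\left(\min_{i\in[M]}\Regret_T^i\le B\right)\ge1-\delta.
\end{equation}

\section{Methodology \& Algorithm}

Algorithm~\ref{alg:bms} restates B-MS. Its potential $\phi_t(i)$ is $\Regret_t^i$ with $\tilde\mu_t$ in place of $\mu$. For uniform notation we draw $\tilde\mu_t$ in the first $M$ rounds too, where it has no effect on play.

\begin{algorithm}[H]
\caption{B-MS \citep{afshar2026}}\label{alg:bms}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw $\tilde\mu_t$ from the posterior given $\mathcal H_t$
\STATE For each $i\in[M]$, let $\phi_t(i)=\sum_{l\in\mathcal I_t^i}\bigl(\tilde\mu_t^\star-\tilde\mu_t(a_l)\bigr)$
\STATE If $t\le M$, let $i_t=t$; otherwise let $i_t=\arg\min_i\phi_t(i)$, with any fixed rule for ties
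\STATE Let learner $i_t$ choose $a_t$, observe $r_t$, and report $(a_t,r_t)$ to that learner
\ENDFOR
\end{algorithmic}
\end{algorithm}

Unlike an arm, a base learner has no fixed mean around which its rewards concentrate. Our plan is to let the sampled optimal value at its last selection stand in for that mean.

\section{Analysis}

\subsection{Assumptions}\label{subsec:assumptions}
We keep the two assumptions of \citet{afshar2026}.
\begin{enumerate}
\item \textbf{(Boundedness)} Every reward lies in $[0,1]$.
\item \textbf{(Well-Specified Prior)} The posterior is computed from the true prior $\mathcal P$, so \eqref{eq:swap} holds.
\end{enumerate}

\subsection{Key Lemmas}

Let $J_k^i=\{l\in[T]: i_l=i,\ n_l^i<k\}$ be the first $k$ rounds given to learner $i$, or all of its rounds if it gets fewer. When $|J_k^i|=k$, write $\hat\mu_k^i=\frac1k\sum_{l\in J_k^i}r_l$ for the average of its first $k$ rewards. Put
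\[
L=\log(2MT/\delta),\qquad \varepsilon_k=\sqrt{L/(2k)}.
\]

\begin{lemma}[Good Event]\label{lem:good}
With probability at least $1-\delta$,
\[
\Bigl|\sum_{l\in J_k^i}\bigl(r_l-\mu(a_l)\bigr)\Bigr|\le k\varepsilon_k\qquad\text{for all } i\in[M],\ k\in[T].
\]
\end{lemma}
\begin{proof}
This is the Azuma--Hoeffding inequality with a union bound; Appendix~\ref{app:proofs} has the routine details.
\end{proof}

\begin{lemma}[Samples Match All Running Averages]\label{lem:prefix}
For each $t\in[T]$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:prefix}
-\varepsilon_k\;\le\;\tilde\mu_t^\star-\hat\mu_k^{i_t}\;\le\;\varepsilon_k+\frac Bk
\qquad\text{for all } 1\le k\le n_t^{i_t}.
\end{equation}
\end{lemma}
\begin{proof}
For $t\le M$ we have $n_t^{i_t}=0$ and there is nothing to prove. For $t>M$, whether \eqref{eq:prefix} holds is determined by $(\mathcal H_t,\tilde\mu_t)$. By \eqref{eq:swap}, its probability is unchanged when $\tilde\mu_t$ is replaced by $\mu$. This turns $\tilde\mu_t^\star$ into $\mu^\star$ and $i_t$ into $j=\arg\min_i\Regret_t^i$. For $1\le k\le n_t^j$,
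\[
k\bigl(\mu^\star-\hat\mu_k^j\bigr)=\sum_{l\in J_k^j}\bigl(\mu^\star-\mu(a_l)\bigr)-\sum_{l\in J_k^j}\bigl(r_l-\mu(a_l)\bigr).
\]
The events of \eqref{eq:budget} and Lemma~\ref{lem:good} both hold with probability at least $1-2\delta$. In that case the first sum lies between $0$ and $\Regret_t^j\le\min_i\Regret_T^i\le B$, because all gaps $\mu^\star-\mu(a_l)$ are nonnegative. The second sum is at most $k\varepsilon_k$ in absolute value. Divide by $k$.
\end{proof}

\begin{theorem}[Oracle-Best Guarantee]\label{thm:main}
Under the assumptions of Section~\ref{subsec:assumptions}, for every $\delta\in(0,1)$, Algorithm~\ref{alg:bms} has
\[
\BRegret_T\le 2d^\star M\sqrt T\,(1+\log T)+4\sqrt{2MT\log(2MT/\delta)}+2T^2\delta.
\]
In particular, with $\delta=1/(MT)^2$ as in \citet{afshar2026},
\[
\BRegret_T=\Ot\left(d^\star M\sqrt T+\sqrt{MT}\right).
\]
\end{theorem}
\begin{proof}
If $T\le M$, the regret is at most $T\le\sqrt{MT}$, so assume $T>M$. We have $\E[\mu^\star]=\E[\tilde\mu_t^\star]$ by \eqref{eq:swap}, and $\E[\mu(a_t)]=\E[r_t]$. Hence
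\[
\BRegret_T=\E[S],\qquad S=\sum_{t=1}^T\bigl(\tilde\mu_t^\star-r_t\bigr)\le T.
\]
By Lemma~\ref{lem:prefix}, the outcomes on which \eqref{eq:prefix} fails in some round have probability at most $2T\delta$, so they contribute at most $2T^2\delta$ to $\E[S]$. Fix any other outcome.

Consider a learner $i$, and list its rounds as $t_0<t_1<\dots<t_N$, so that $n_{t_k}^i=k$. For $1\le k\le N$, apply \eqref{eq:prefix} three times:
\begin{align*}
\tilde\mu_{t_k}^\star
&\le\hat\mu_k^i+\varepsilon_k+B/k &&\text{(upper bound in round $t_k$, average $k$)}\\
&\le\tilde\mu_{t_N}^\star+2\varepsilon_k+B/k &&\text{(lower bound in round $t_N$, average $k$)}\\
&\le\hat\mu_N^i+3\varepsilon_k+2B/k &&\text{(upper bound in round $t_N$, average $N\ge k$).}
\end{align*}
Sum over $k$. The $N$ copies of $\hat\mu_N^i$ add up to exactly $r_{t_0}+\dots+r_{t_{N-1}}$. The remaining sample and reward satisfy $\tilde\mu_{t_0}^\star-r_{t_N}\le1$. Therefore learner $i$ contributes to $S$ the amount
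\[
\sum_{k=0}^N\bigl(\tilde\mu_{t_k}^\star-r_{t_k}\bigr)
\le1+\sum_{k=1}^N\Bigl(3\varepsilon_k+\frac{2B}k\Bigr)
\le1+3\sqrt{2NL}+2B(1+\log T).
\]
The $M$ values of $N$ sum to at most $T$, so by Cauchy--Schwarz
\[
S\le M+3\sqrt{2MTL}+2MB(1+\log T).
\]
Since $M\le\sqrt{MT}\le\sqrt{2MTL}$ and $B=d^\star\sqrt T$, the theorem follows.
\end{proof}

\subsection{Understanding the Theoretical Guarantee}\label{subsec:understanding}

The proof is now complete. Two remarks relate it to the original analysis.
\begin{itemize}
\item Regret Coefficient $d^\star$: With $i_t^\star=\arg\min_i\Regret_t^i$, the proof of Lemma~5.3 of \citet{afshar2026} starts from
\begin{equation}\label{eq:extra}
\Regret_t^{i_t^\star}\le d^\star\sqrt{n_t^{i_t^\star}}.
\end{equation}
Definition~\ref{def:coefficient} gives only $d^\star\sqrt t$ on the right, and a learner can have the least regret merely because it is seldom selected. Appendix~\ref{app:example} shows that both \eqref{eq:extra} and that lemma can fail.

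The explicit estimate in their proof, which relies on \eqref{eq:extra}, has no logarithm on the $d^\star$ term. Ours has the factor $1+\log T$, which the $\Ot$ in their theorem allows. If \eqref{eq:extra} is granted, with probability $1-\delta$ for each $t$, our argument loses this factor as well. Indeed, Lemma~\ref{lem:prefix} then holds with $d^\star\sqrt{n_t^{i_t}}$ in place of $B$. We use its upper bound only at $k=n_t^{i_t}$, so $B/k$ becomes $d^\star/\sqrt k$ in the chain, and the first term of Theorem~\ref{thm:main} becomes $4d^\star\sqrt{MT}$.

\item Number of Base Learners $M$: \citet{afshar2026} conjecture that the factor $M$ can be lowered to $\sqrt M$. As just shown, this is true under \eqref{eq:extra}. Without an added assumption it is false for B-MS: the example in Appendix~\ref{app:example} has $d^\star\le1$ and regret at least $M(\sqrt{T/2}-2)$ whenever $T\ge2M^2$.
\end{itemize}

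\section{Comparison with Thompson Sampling}

Take $K$ arms and $M=K$ learners, with learner $i$ always playing arm $i$. Then $\phi_t(i)=n_t^i(\tilde\mu_t^\star-\tilde\mu_t(i))$, so after the first $K$ rounds B-MS plays a best arm of the sample, as Thompson Sampling does \citep{thompson1933}. Some learner has zero regret in every environment, so $d^\star=0$. Theorem~\ref{thm:main} then gives the familiar rate $\mathcal O(\sqrt{KT\log(KT)})$ \citep{russo2014}, and with it Theorem~6.1 of \citet{afshar2026}.

\section{Discussion and Future Work}

The base learners enter our proof only through \eqref{eq:budget}. The theorem therefore also covers learners that share data, provided $d^\star$ is measured in the run with sharing. For the same reason, $d^\star\sqrt T$ may be replaced by any number $B$ that satisfies \eqref{eq:budget}. We do not know whether the factor $1+\log T$ can be removed in general. Our example concerns B-MS only, and leaves open whether another meta learner has a better dependence on $M$.

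\section{Conclusion}

The true optimal value is close to all running averages of the learner with least true regret. By posterior sampling, the sampled optimal value is equally close to those of the selected learner. Passing through each learner's last sample then bounds the sum of its sampled values by its total reward plus a small error, which is the oracle-best guarantee.

\appendix
\section{Appendix}

\subsection{PROOFS}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We follow the standard argument \citep{hoeffding1963,azuma1967}. Hoeffding's lemma states that $\E[e^{\lambda(X-\E X)}]\le e^{\lambda^2/8}$ for every random variable $X\in[0,1]$ and every real $\lambda$. Fix $i$ and $k$, and let $b_l=\mathbf 1[l\in J_k^i]$ and $Z=\sum_{l=1}^T b_l(r_l-\mu(a_l))$. Since $b_l$ is determined by $(\mathcal H_l,i_l)$,
\[
\E\left[e^{\lambda b_l(r_l-\mu(a_l))-\lambda^2b_l/8}\,\middle|\,\nu,\mathcal H_l,i_l,a_l\right]\le1.
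\]
The tower rule and $\sum_l b_l\le k$ give $\E[e^{\lambda Z}]\le e^{\lambda^2k/8}$. Markov's inequality with $\lambda=\pm4\varepsilon_k$ gives $\Prob(|Z|>k\varepsilon_k)\le2e^{-2k\varepsilon_k^2}=\delta/(MT)$. Sum over the $MT$ pairs $(i,k)$.
\end{proof}

\subsection{REMARKS ABOUT ASSUMPTIONS}\label{app:example}

This example supports Section~\ref{subsec:understanding} and is not used in the proof of Theorem~\ref{thm:main}. Let $M\ge2$ and $T\ge2M^2$. The prior is a point mass on an environment with two actions, whose rewards are always $0$ and always $1$. Learner $1$ plays the bad action on its $k$th call exactly when $k$ is a perfect square. All other learners always play the bad action. Then $\Regret_l^1=\lfloor\sqrt{n_l^1}\rfloor\le\sqrt l$, so $d^\star\le1$.

\paragraph{The Factor $M$ Is Needed} After $M$ rounds each learner has regret $1$. From then on B-MS selects a learner of least true regret, since $\tilde\mu_t=\mu$. The regrets therefore always differ by at most $1$. Let $m$ be the smallest of them after all $T$ rounds. Learner $1$ has been called fewer than $(m+2)^2$ times, and every other learner at most $m+1$ times, so
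\[
T<(m+2)^2+M(m+2).
\]
As $M\le\sqrt{T/2}$, this forces $m+2>\sqrt{T/2}$. Hence $\BRegret_T\ge Mm\ge M(\sqrt{T/2}-2)$. At $T=2M^2$ this lower bound is $M(M-2)$, whereas $(d^\star+1)\sqrt{MT}=\mathcal O(M^{3/2})$.

\paragraph{The Optimism Lemma Can Fail} Lemma~5.3 of \citet{afshar2026} asserts that, on their concentration event and for an absolute constant $c$,
\[
\mu^\star\le\hat\mu_n^{i_t^\star}+c\sqrt{\frac{\log(tM/\delta)}{n}}+\frac{d^\star}{\sqrt n},\qquad n=n_t^{i_t^\star}.
\]
In our example that event is certain, because actions and rewards are deterministic. Fix $M$, take $\delta=1/(MT)^2$ with $T$ large, and let $t$ be the last round given to learner $2$. Breaking ties as the algorithm does, we have $i_t^\star=2$, $n\ge m-1$ and $\hat\mu_n^{i_t^\star}=0$. The right side tends to $0$ as $T\to\infty$, while $\mu^\star=1$. Inequality \eqref{eq:extra} fails in the same round, since its left side equals $n$.

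\end{document}
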